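\documentclass[11pt,a4paper]{article}

\usepackage{geometry}
\usepackage{amssymb,amsmath,amsthm,amsfonts}
\usepackage{cite}
\usepackage[utf8]{inputenc}
\usepackage{enumerate,hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb R}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Hess}{Hess}
\newcommand*\dist{\mathop{}\!\mathrm{d}}

\title{On the Continuity of Midpoint Convex Functions on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We ask whether curvature can force every midpoint convex function on a Riemannian manifold to be continuous. The answer depends on the regularity of the metric. For every $C^\infty$ metric, nowhere continuous midpoint convex functions exist on all small balls. They exist globally in nonpositive curvature, and a spherical cap carries one exactly when it is no larger than a hemisphere. On the other hand, in dimension at least two and for every finite $k\geq 2$, there is a dense set of $C^k$ metrics for which all midpoint convex functions, on all open sets, are continuous. On a compact manifold, the set of such metrics is meager.
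\end{abstract}

\section{Introduction}

On a Euclidean space, the convexity inequality at midpoints does not imply continuity: Hamel's additive functions \cite{hamel} satisfy it and are nowhere continuous. By the theorem of Bernstein and Doetsch \cite{bd}, what is missing is an upper bound on some open set. For geodesically convex functions on a Riemannian manifold, Brunel and Pansu \cite{bp} obtain such a bound by filling an open set with iterated barycenters of finitely many points. Their argument needs all real stepsizes, while midpoint convexity only gives the rational ones. It is natural to ask whether, on a curved manifold, the irrational stepsizes are still needed. Iterated barycenters then depend on the order of the points, so midpoint convexity imposes many more inequalities than in flat space. Moreover, Hamel's examples have no direct analog. On the hyperbolic plane, for instance, a function $f$ that satisfies the midpoint inequality with equality is constant. Otherwise, sending the symmetry about a point $p$ to the map $t\mapsto 2f(p)-t$ would define a nontrivial homomorphism from the simple group $\mathrm{PSL}_2(\R)$ to a solvable group.

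We show that every $C^\infty$ metric nevertheless admits discontinuous midpoint convex functions locally, and globally when the curvature is nonpositive (Theorem~\ref{thm:smooth}). The proof relies on Sard's theorem in arbitrarily high dimensions, and no finite amount of smoothness can replace it: in dimension at least two, every $C^k$ metric can be approximated by $C^k$ metrics for which midpoint convexity implies continuity on every open set (Theorem~\ref{thm:finite}). These metrics are atypical in the sense of Baire (Theorem~\ref{thm:generic}).

We are not aware of earlier work on this question in the presence of curvature. The closest results concern convexity with respect to means on an interval. There, Zgraja \cite{zgraja} derives continuity from weak regularity assumptions on the function, and Maksa and P\'ales \cite{mp} use derivations of the field $\R$ to construct discontinuous functions that are convex with respect to all power means of positive rational exponent. The discontinuous vector fields of Section~\ref{sec:main} play the role of these derivations. Derivations that obey the chain rule for a prescribed family of functions are familiar in model theory, for holomorphic functions \cite{wilkie} and for functions definable in an o-minimal structure \cite{fk}. The midpoint map of a smooth metric need not be of either kind.

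\section{Main result} \label{sec:main}

Let $M$ be a second countable smooth manifold of dimension $n\geq 1$, without boundary, and let $g$ be a Riemannian metric of class $C^k$, $2\leq k\leq\infty$, with distance $\dist$. The word \textit{smooth} always means $C^\infty$. A \textit{geodesic} is any solution of the geodesic equation, minimizing or not. Each point has arbitrarily small \textit{totally normal} neighborhoods. These are normal balls $U$ in which any two points $p,q$ are joined by a unique minimizing geodesic $\gamma_{p,q}:[0,1]\to M$, this geodesic stays in $U$, and $(p,q,t)\mapsto\gamma_{p,q}(t)$ is of class $C^{k-1}$. We write $m(p,q)=\gamma_{p,q}(1/2)$.

Given an open set $\Omega\subseteq M$, a function $f:\Omega\to\R$ is \textit{midpoint convex} if
$$f(\gamma(1/2))\leq \frac{f(\gamma(0))+f(\gamma(1))}{2}$$
for every minimizing geodesic $\gamma:[0,1]\to\Omega$. No measurability is assumed, and we use the axiom of choice freely.

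\begin{theorem} \label{thm:smooth}
Assume that $g$ is smooth, and let $\Omega$ be either
\begin{enumerate}[(a)]
\item an open subset of $M$ on which the sectional curvature is nonpositive, or
\item an open ball $B(o,R)$ on which the sectional curvature is at most $\kappa>0$, where $R$ exceeds neither $\pi/(2\sqrt\kappa)$ nor the injectivity radius at $o$.
\end{enumerate}
Then there is a midpoint convex function $f:\Omega\to[0,\infty)$ that is unbounded on every nonempty open subset of $\Omega$.
\end{theorem}

All sufficiently small balls around a given point fall under (b). Extending $f$ by $\infty$ outside a totally normal ball, we see that the midpoint version of \cite[Theorem 1]{bp} fails on every smooth Riemannian manifold. Case (a) includes closed hyperbolic manifolds, whose geodesically convex functions are all constant.

We begin with two classical Euclidean arguments, adapted to manifolds. The second one is that of \cite{bd}.

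\begin{lemma} \label{lem:rational}
Let $f:\Omega\to\R$. Assume that $\Omega$ is a union of totally normal neighborhoods $U$ such that $2f(m(p,q))\leq f(p)+f(q)$ for all $p,q\in U$, which is the case if $f$ is midpoint convex. Then, for every geodesic $\gamma:I\to\Omega$, the function $h=f\circ\gamma$ satisfies
\begin{equation} \label{eq:jensen}
h\Big(\sum_i\lambda_it_i\Big)\leq\sum_i\lambda_ih(t_i)
\end{equation}
for all finite families of points $t_i\in I$ and rational weights $\lambda_i\geq 0$ with sum $1$. In particular, $f$ is midpoint convex.
\end{lemma}

\begin{proof}
Let $a<b$ in $I$. For $N$ large, every subarc of $\gamma|_{[a,b]}$ of parameter length $2(b-a)/N$ is minimizing and lies in one of the sets $U$. The sequence $h(a+i(b-a)/N)$, $0\leq i\leq N$, then has nonnegative second differences, so it lies below its chord. Taking for $N$ a multiple of the denominators of the weights gives \eqref{eq:jensen} for two points. The general case follows by induction on the number of points.
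\end{proof}

\begin{lemma} \label{lem:bd}
If $\Omega$ is connected and a midpoint convex function $f:\Omega\to\R$ is bounded above on some nonempty open set, then $f$ is continuous, and it is convex along all geodesics of $\Omega$.
\end{lemma}

\begin{proof}
Let $\Omega'$ be the open set of points near which $f$ is bounded above, and let $x\in\Omega$ lie in its closure. In a totally normal neighborhood $U\subseteq\Omega$ of $x$, pick $y=\Exp_x(v)\in\Omega'$ and set $q=\Exp_x(-v)$. The map $m(q,\cdot)=\Exp_q(\frac12\Exp_q^{-1}(\cdot))$ is open on $U$ and sends $y$ to $x$, so $x\in\Omega'$. Hence $\Omega'=\Omega$.

Now assume that $f\leq A$ on a normal ball $B(x,R)$. For $|v|<R$ and an integer $N\geq1$, \eqref{eq:jensen} gives $f(\Exp_x(\pm v/N))-f(x)\leq (A-f(x))/N$. The sum of the two left-hand sides is nonnegative, so $|f-f(x)|\leq(A-f(x))/N$ on $B(x,R/N)$. Thus $f$ is continuous, and \eqref{eq:jensen} extends to real weights.
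\end{proof}

Fix an open neighborhood $\Delta$ of the diagonal of $M\times M$ on which minimizing geodesics are unique and $m$ is of class $C^{k-1}$. In what follows, a vector field is an arbitrary section of $TM$, with no regularity.

\begin{definition}
A vector field $X$ is \textit{compatible} if $X(m(p,q))=dm_{(p,q)}(X(p),X(q))$ for all $(p,q)\in\Delta$.
\end{definition}

On $\R^n$, for example, all additive maps are compatible vector fields. To describe the obstructions to prescribing the values of such a field, fix a smooth embedding $(\iota_1,\ldots,\iota_D)$ of $M$ in some $\R^D$.

\begin{definition} \label{def:exceptional}
A \textit{system} $S$ consists of an integer $L\geq 1$ and a finite list of equations in the unknown $y\in M^L$, each of the form
$$\iota_i(m(y_a,y_b))-\iota_i(y_c)=0,\qquad 1\leq i\leq D,\quad 1\leq a,b,c\leq L.$$
The left-hand sides form a map $E_S$, defined on the open subset of $M^L$ where all the pairs $(y_a,y_b)$ involved belong to $\Delta$. Let $Y_S$ be the submanifold of points where $E_S=0$ and $dE_S$ is surjective. A point of $M^N$ is \textit{exceptional} if, for some system with $L\geq N$, it is a critical value of the restriction to $Y_S$ of the projection $\pi_N(y)=(y_1,\ldots,y_N)$.
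\end{definition}

\begin{lemma} \label{lem:field}
Assume that, for every $N$, the exceptional points of $M^N$ form a null set. Then there is a compatible vector field whose image is dense in $TM$.
\end{lemma}

\begin{proof}
Vector fields are the linear forms on the algebraic direct sum $V=\bigoplus_{x\in M}T_x^*M$. For $(p,q)\in\Delta$ and $1\leq i\leq D$, let $\omega_{p,q,i}\in V$ be the element on which each vector field $X$ takes the value
$$d\iota_i\big(dm_{(p,q)}(X(p),X(q))-X(m(p,q))\big).$$
A vector field is compatible if and only if it vanishes on the linear span $W$ of these elements.

Let $x_1,\ldots,x_N$ be distinct points, and suppose that $W$ contains a nonzero element $\omega$ of $T_{x_1}^*M\oplus\cdots\oplus T_{x_N}^*M$. We claim that $(x_1,\ldots,x_N)$ is exceptional. Write $\omega$ as a combination of finitely many linearly independent $\omega_{p,q,i}$. Form $y\in M^L$ by listing, without repetition, first $x_1,\ldots,x_N$ and then the other points $p$, $q$, $m(p,q)$ that occur. Then $T_y^*(M^L)$ is a subspace of $V$, and the chosen $\omega_{p,q,i}$ are the differentials at $y$ of the equations of a system $S$ solved by $y$. Since they are independent, $y\in Y_S$. Since $\omega$ is a combination of them, it vanishes on $T_yY_S$. Therefore $d\pi_N(T_yY_S)$ lies in the kernel of a nonzero covector of $M^N$, which proves the claim.

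Now draw $x_1,x_2,\ldots$ independently from a probability measure on $M$ with a positive density. Almost surely, these points are distinct, every nonempty open set contains infinitely many of them, and no $(x_1,\ldots,x_N)$ is exceptional. Fix such a sequence, and choose $v_i\in T_{x_i}M$ so that $\{v_i:i\geq1\}$ is dense in $TM$. By the claim, $W\cap\bigoplus_iT_{x_i}^*M=\{0\}$. Hence some linear form $X$ on $V$ vanishes on $W$ and satisfies $X(x_i)=v_i$ for all $i$.
\end{proof}

The next lemma turns compatible vector fields into midpoint convex functions. Its second part is an infinitesimal counterpart of Kendall's construction of convex functions of two points in a small hemisphere \cite{kendall}.

\begin{lemma} \label{lem:jacobi}
Let $X$ be a compatible vector field and let $\Omega\subseteq M$ be open.
\begin{enumerate}[(a)]
\item If the sectional curvature is nonpositive on $\Omega$, then $|X|^2$ is midpoint convex on $\Omega$.
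\item If the sectional curvature is at most $\kappa>0$ on $\Omega$, and if $\rho:\Omega\to(0,\infty)$ is a $C^2$ function with $|\nabla\rho|^2\leq\kappa$ and $\Hess\rho\leq-\kappa\rho g$, then $\exp\big((1+|X|^2)/(2\rho^2)\big)$ is midpoint convex on $\Omega$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $U\subseteq\Omega$ be totally normal with $U\times U\subseteq\Delta$, and let $p\neq q$ in $U$. Differentiating $\gamma_{p,q}$ with respect to $(p,q)$ in the direction $(X(p),X(q))$ produces a Jacobi field $J$. By compatibility, $J$ agrees with $X$ at $p$, $m(p,q)$ and $q$. In view of Lemma~\ref{lem:rational}, it suffices to show that the proposed expressions are convex along $\gamma_{p,q}$ when $X$ is replaced by $J$. Primes will denote derivatives with respect to arclength.

In case (a), the Jacobi equation gives $\langle J'',J\rangle\geq0$, so $(|J|^2)''\geq 0$.

In case (b), it gives $\langle J'',J\rangle\geq-\kappa|J|^2$. Set $\nu=(1+|J|^2)^{1/2}$ and $H=\nu/\rho$. Since $|\nu'|\leq|J'|$,
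$$\nu\nu''=|J'|^2-\nu'^2+\langle J'',J\rangle\geq-\kappa(\nu^2-1).$$
Together with $\rho''\leq-\kappa\rho$ and $\rho'^2\leq\kappa$, this yields
$$\rho^2H''+2\rho\rho'H'=\rho\nu''-\nu\rho''\geq\frac{\kappa\rho}{\nu}\geq\frac{\rho'^2}{H}.$$
Hence $HH''\geq(\rho'/\rho)^2-2(\rho'/\rho)HH'$, and
$$e^{-H^2/2}\big(e^{H^2/2}\big)''=H'^2+H^2H'^2+HH''\geq H'^2+\big(HH'-\rho'/\rho\big)^2\geq0,$$
as required.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Sard's theorem \cite{sard} states that the critical values of a smooth map between second countable manifolds form a null set. There are countably many systems, and each $Y_S$ is smooth. So Lemma~\ref{lem:field} provides a compatible vector field $X$ such that $|X|$ is unbounded on every nonempty open set. In case (a), take $f=|X|^2$. In case (b), let $t=\dist(o,\cdot)$ and $\rho=\cos(\sqrt\kappa\,t)$. This is a smooth function from $\Omega$ to $(0,1]$ with $|\nabla\rho|^2\leq\kappa$. The Hessian comparison theorem \cite[Chapter 11]{lee} gives $\Hess t\geq\sqrt\kappa\cot(\sqrt\kappa\,t)(g-dt^2)$ on $\Omega\setminus\{o\}$, whence $\Hess\rho\leq-\kappa\rho g$ on $\Omega$. The function of Lemma~\ref{lem:jacobi}(b) has the required properties.
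\end{proof}

The radius $\pi/(2\sqrt\kappa)$ in Theorem~\ref{thm:smooth} cannot be increased.

\begin{corollary} \label{cor:sphere}
In the unit sphere of dimension $n\geq2$, an open ball $B(o,R)$ carries a discontinuous midpoint convex function if and only if $R\leq\pi/2$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:smooth} covers $R\leq\pi/2$. Let $R>\pi/2$ and let $f$ be midpoint convex on $B(o,R)$. If $x,y$ are orthogonal unit vectors whose great circle lies in $B(o,R)$, then $f(x)=f(y)$. Indeed, by Lemma~\ref{lem:rational}, the values of $f$ at $x,y,-x,-y,x,\ldots$ form a periodic convex sequence.

Choose $x_0,y_0$ so that $o,x_0,y_0$ are orthonormal, and set $y_\theta=(\cos\theta) y_0+(\sin\theta) o$. For some small $\varepsilon>0$, the great circle through $x$ and $y_\theta$ lies in $B(o,R)$ whenever $|x-x_0|<\varepsilon$ and $|\theta|\leq\varepsilon$. In particular, $f(y_\theta)=f(x_0)$ for $|\theta|\leq\varepsilon$. Every point $x$ of the nonempty open set
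$$\{x:|x-x_0|<\varepsilon,\ \langle x,y_{-\varepsilon}\rangle<0<\langle x,y_\varepsilon\rangle\}$$
is orthogonal to one of these $y_\theta$. So $f$ is constant on this set, and Lemma~\ref{lem:bd} applies.
\end{proof}

\section{Beyond smooth metrics}

From now on, $2\leq k<\infty$. All the lemmas above hold for $C^k$ metrics, but Sard's theorem no longer applies to the manifolds $Y_S$, whose dimensions are unbounded. The following result shows that Theorem~\ref{thm:smooth} itself breaks down. For a tensor field $h$, we write $|h|_k=\sum_{i=0}^k|\nabla^ih|$, the norms and the connection being those of a fixed smooth metric.

\begin{theorem} \label{thm:finite}
Let $n\geq2$, let $g$ be a $C^k$ metric on $M$ and let $\varepsilon:M\to(0,\infty)$ be continuous. There is a $C^k$ metric $g_\infty$ with $|g_\infty-g|_k<\varepsilon$ for which every midpoint convex function, on every open subset of $M$, is continuous and convex along geodesics.
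\end{theorem}

The condition $n\geq 2$ is necessary, since a Riemannian curve is locally isometric to $\R$.

The starting point of the proof is that, by \eqref{eq:jensen}, a midpoint convex function near $0\in\R$ is bounded above along the tail of each sequence $4^{-j}(1+x)$, with a bound that depends on $x$. We modify the metric so that a fixed succession of barycenters, applied to the $j$-th term, extracts some of the digits of $x$ and forgets the others. Different values of $j$ extract disjoint sets of digits. A diagonal argument then makes the bound independent of $x$.

The first lemma isolates this mechanism. It uses functions with a Cantor set of critical values, as in the counterexamples to Sard's theorem of Whitney \cite{whitney} and Grinberg \cite{grinberg}. The diagonal argument is of the kind used by Koppelberg and Tits \cite{kt} for infinite products of finite groups. Consider the compact null set
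$$C=\Big\{\sum_{l\geq1}x_l4^{-l}:x_l\in\{0,1\}\Big\}\subseteq[0,1/3].$$

\begin{lemma} \label{lem:cantor}
For every integer $r\geq1$, there are $C^r$ functions $\varphi_j:\R\to[0,1]$, $j\geq1$, supported in $(-1/2,1)$, with the following property. Let $h_j:[0,1]\to\R$ be functions that satisfy \eqref{eq:jensen}, and assume that $\limsup_{j\to\infty} h_j(\varphi_j(x))<\infty$ for every $x\in C$. Then, for every large enough $j$, $h_j$ is bounded above on an interval $[0,c_j]$ with $c_j>0$.
\end{lemma}

\begin{proof}
Let $\beta:\R\to[0,1]$ be smooth and $1$-periodic, equal to $0$ on $[0,1/12]$ and to $1$ on $[1/4,1/3]$. Then $\beta(4^{l-1}x)=x_l$ for $x\in C$. Let $\psi:\R\to[0,1]$ be smooth, supported in $(-1/2,1)$ and equal to $1$ on $C$. Let $I_j$ be the set of positive odd multiples of $2^{j-1}$, let $b=4^{r+1}$, and define
$$\varphi_j(x)=\psi(x)\sum_{l\in I_j}b^{-l}\beta(4^{l-1}x).$$
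The $l$-th term has $C^r$ norm $O(4^{-l})$, so $\varphi_j$ is of class $C^r$. On $C$, we have $\varphi_j(x)=\sum_{l\in I_j}x_lb^{-l}$.

Suppose that $h_j$ is unbounded above on $\varphi_j(C)$ for infinitely many $j$. For each of them, choose digits $(x_l)_{l\in I_j}$ such that $h_j(\sum_{l\in I_j}x_lb^{-l})>j$. The sets $I_j$ are disjoint, so a single point $x\in C$ has all these digits. This contradicts the assumption. Hence $h_j$ is bounded above on $\varphi_j(C)$ for all large $j$.

Fix such a $j$, and put $c_j=b^{-2^{j-1}}$ and $\Lambda=b^{2^j}$. The set $\varphi_j(C)$ consists of the numbers $c_j\sum_{i\geq0}d_i\Lambda^{-i}$ with $d_i\in\{0,1\}$. Every $t\in[0,\Lambda]$ can be written $\sum_{i\geq0}d_i\Lambda^{-i}$ with $d_i\in\{0,\ldots,\Lambda-1\}$, so $c_jt/(\Lambda-1)$ is the average of $\Lambda-1$ points of $\varphi_j(C)$. By \eqref{eq:jensen}, $h_j$ is bounded above on $[0,c_j]$.
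\end{proof}

Next, we show that a small change of the metric can move the midpoints of a one-parameter family of geodesics in any prescribed small way, while the endpoints stay fixed. In the statement, $m$, $\dist$ and the balls refer to $g$, and norms of curves are computed in normal coordinates at $q$.

\begin{lemma} \label{lem:lens}
Let $n\geq2$. Assume that $B(q,4)$ is totally normal and that $g$ is smooth on it, and let $A=\{5/4\leq\dist(q,\cdot)\leq7/4\}$. Let $u:[-1,1]\to B(q,4)$ be a smooth curve such that $\dist(q,u(0))=2$ and $u'(0)$ is nonzero and orthogonal to the radial direction. Then there is $a\in(0,1)$ such that, for every $\varepsilon>0$, the following holds for some $\delta>0$.

For every $C^{k+2}$ curve $\hat u$ with $\|\hat u-u\|_{C^{k+2}}<\delta$, there are a $C^k$ metric $\tilde g$, equal to $g$ outside $A$ and with $|\tilde g-g|_k<\varepsilon$, and a $C^1$ map $\Gamma:[-a,a]\times[0,1]\to B(q,4)$, such that each $\Gamma(s,\cdot)$ is a geodesic of $\tilde g$ and
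$$\Gamma(s,0)=q,\qquad\Gamma(s,1/2)=m(q,\hat u(s)),\qquad\Gamma(s,1)=u(s).$$
\end{lemma}

\begin{proof}
We use polar coordinates $(y,t)$ at $q$, where $t=\dist(q,\cdot)$ and $y\in\R^{n-1}$ is a chart on the unit sphere of $T_qM$. The direction of $u(s)$, seen from $q$, has nonzero derivative at $s=0$. So we can choose a small $a>0$ and a chart, defined for $|y|<5a$, in which $u(s)=(se_1,\tau(s))$ with $7/4<\tau(s)<9/4$ for $|s|\leq4a$. For these $s$, write $\hat u(s)=(\hat y(s),\hat\tau(s))$. Let $Q=\{|y|\leq4a,\ 1\leq t\leq3\}$. Throughout, $\delta$ is small, and \textit{close} means at a distance that tends to $0$ with $\delta$.

Call a metric on $Q$ \textit{adapted} if $\partial_t$ has unit length and is orthogonal to every $\partial_{y_i}$. The $t$-lines of an adapted metric are unit speed geodesics. We construct two maps close to the identity that pull $g$ back to adapted metrics. The first one is
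$$\Sigma_0(y,t)=\big(y+\hat y(y_1)-y_1e_1,\ t\big),$$
for which this follows from the Gauss lemma.

For the second one, let $v(y)=(y,\tau(y_1))$, and look for $V(y)\in T_{v(y)}M$ such that
\begin{equation} \label{eq:V}
|V|^2=1,\qquad\langle V,\partial_{y_i}v\rangle=\partial_{y_i}\big(\hat\tau(y_1)\big),\quad i=1,\ldots,n-1.
\end{equation}
When $\hat\tau=\tau$, a solution is $V=\partial_t$. The vectors $\partial_t,\partial_{y_1}v,\ldots,\partial_{y_{n-1}}v$ form a basis, so the implicit function theorem gives a nearby solution that is a smooth function of $y$ and $\hat\tau'(y_1)-\tau'(y_1)$. It is therefore $C^{k+1}$-close to $\partial_t$, and the map
$$\Sigma_1(y,t)=\Exp_{v(y)}\big((t-\hat\tau(y_1))V(y)\big)$$
is $C^{k+1}$-close to the identity of $Q$. The curves $\Sigma_1(y,\cdot)$ are unit speed geodesics, so $\langle\partial_{y_i}\Sigma_1,\partial_t\Sigma_1\rangle$ does not depend on $t$. Differentiating the identity $\Sigma_1(y,\hat\tau(y_1))=v(y)$ and using \eqref{eq:V}, we find that it vanishes at $t=\hat\tau(y_1)$. Thus $\Sigma_1^*g$ is adapted.

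Let $\chi(t)\in[0,1]$ be smooth, equal to $0$ for $t\leq4/3$ and to $1$ for $t\geq5/3$. In the coordinates $(y,t)$, set
$$\Sigma=(1-\chi)\Sigma_0+\chi\Sigma_1,\qquad\bar g=(1-\chi)\Sigma_0^*g+\chi\Sigma_1^*g.$$
The metric $\bar g$ is adapted and $C^k$-close to $g$. The map $\Sigma$ is $C^{k+1}$-close to the identity, so it is an embedding of $Q$ whose image contains a neighborhood of $Q'=\{|y|\leq3a,\ 5/4\leq t\leq7/4\}$. The metric $\Sigma_*\bar g$ is $C^k$-close to $g$ on $Q'$. It equals $g$ at the points of $\Sigma(Q)$ where $t\leq1.3$ or $t\geq1.7$, since $\chi$ is identically $0$ or $1$ near their preimages. Let $\theta(y)\in[0,1]$ be smooth, supported in $\{|y|<3a\}$ and equal to $1$ for $|y|\leq2a$. Define $\tilde g=g+\theta\,(\Sigma_*\bar g-g)$ on $Q'$ and $\tilde g=g$ elsewhere. This is a $C^k$ metric, and $|\tilde g-g|_k<\varepsilon$ if $\delta$ is small enough.

For $|s|\leq a$, the curve $c_s(t)=\Sigma(se_1,t)$ stays in $\Sigma(Q)\cap\{|y|<2a\}$, where $\tilde g=\Sigma_*\bar g$. So it is a unit speed geodesic of $\tilde g$. For $t\leq4/3$ we have $c_s(t)=(\hat y(s),t)$, and this formula extends $c_s$ as a geodesic down to $c_s(0)=q$. Finally, $c_s(\hat\tau(s)/2)=m(q,\hat u(s))$ and $c_s(\hat\tau(s))=v(se_1)=u(s)$. It remains to set $\Gamma(s,t)=c_s(t\hat\tau(s))$.
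\end{proof}

We now combine the last two lemmas. The resulting construction only depends on the metric along a nowhere dense set, which will allow us to repeat it everywhere.

\begin{lemma} \label{lem:local}
Let $n\geq2$ and $\varepsilon>0$, and assume that $g$ is smooth on a nonempty open set $U$. There are a $C^k$ metric $\tilde g$, equal to $g$ outside a compact subset of $U$ and with $|\tilde g-g|_k<\varepsilon$, and a compact set $Z\subseteq U$ with empty interior, such that the following holds. If a $C^k$ metric $g'$ has the same $1$-jet as $\tilde g$ at every point of $Z$, then every function on $U$ that is midpoint convex for $g'$ is bounded above on a nonempty open set.
\end{lemma}

\begin{proof}
Let $r=k+2$. Multiplying $g$ by a constant does not change its geodesics, so we may assume that $U$ contains a totally normal ball $B(q,4)$. Let $A$, $u$, $a$ and $\delta$ be as in Lemma~\ref{lem:lens}, where we take for $u$ a short geodesic that does not meet $A$. Let $o=m(q,u(0))$, and let $O\subseteq B(q,4)\setminus A$ be a totally normal neighborhood of $o$. Choose a basis $v_1,\ldots,v_n$ of $T_oM$ such that the geodesics $\ell_i(t)=\Exp_o(tv_i)$, $t\in[-1,1]$, lie in $O$. The symbols $m$, $\Exp$ and $\gamma_{\cdot,\cdot}$ always refer to $g$, and $\sigma(p,p')=\Exp_p(-\Exp_p^{-1}p')$ denotes the reflection of $p'$ about $p$.

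\medskip
\textit{Step 1: approximating a curve by iterated barycenters.} For $\mathbf t\in[-1,1]^n$, let $G(\mathbf t)$ be the iterated barycenter, in the sense of \cite{bp}, of $\ell_1(t_1),\ldots,\ell_n(t_n)$ with stepsizes $1/2,\ldots,1/n$. Explicitly,
\begin{equation} \label{eq:G}
G_1(\mathbf t)=\ell_1(t_1),\qquad G_i(\mathbf t)=\gamma_{G_{i-1}(\mathbf t),\,\ell_i(t_i)}(1/i),\qquad G=G_n.
\end{equation}
The differential of $(p,p')\mapsto\gamma_{p,p'}(\lambda)$ at $(o,o)$ is $(\xi,\xi')\mapsto(1-\lambda)\xi+\lambda\xi'$. Hence $dG_0(\mathbf t)=\frac1n\sum_it_iv_i$, and $G$ is a diffeomorphism near $0$. The smooth curve $c(s)=\sigma(o,m(q,u(s)))$ is defined for small $s$, and $c(0)=o$. Let $P=(P_1,\ldots,P_n)$ be the Taylor polynomial of degree $r$ of $G^{-1}\circ c$ at $0$, and let $w=G\circ P$. Then $P(0)=0$, and $w$ has the same $r$-jet as $c$ at $0$.

\medskip
\textit{Step 2: construction of $\tilde g$ and $Z$.} Let $\varphi_j$ be given by Lemma~\ref{lem:cantor}, let $s_j(x)=4^{-j}(1+x)$, and let $i(j)\in\{1,\ldots,n\}$ be congruent to $j$ modulo $n$. For coefficients $\lambda_j\in(0,1]$ to be chosen, set
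$$\Phi(s)=\sum_{j\geq1}\lambda_j\,\varphi_j(4^js-1)\,v_{i(j)}\in T_oM.$$
The terms are supported in the disjoint intervals $(4^{-j}/2,2\cdot4^{-j})$. By taking the $\lambda_j$ small, we can make the series converge in $C^r$, with a sum of arbitrarily small norm. For small $s$, define
$$e(s)=\Exp_o\Phi(s),\qquad z(s)=\sigma(e(s),w(s)),\qquad u_\Phi(s)=\sigma(z(s),q).$$
Then $m(q,u_\Phi(s))=z(s)$ and $m(z(s),w(s))=e(s)$. Moreover,
\begin{equation} \label{eq:output}
e(s_j(x))=\ell_{i(j)}(\lambda_j\varphi_j(x))\qquad\text{for }x\in C.
\end{equation}

Let $\zeta$ be a smooth function supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. For a small $\eta>0$, set, in normal coordinates at $q$,
$$\hat u(s)=u(s)+\zeta(s/\eta)\big(u_\Phi(s)-u(s)\big).$$
If $\Phi$ is replaced by $0$, the curve $u_\Phi$ becomes $\sigma(\sigma(o,w),q)$. This curve is smooth and has the same $r$-jet at $0$ as $\sigma(\sigma(o,c),q)=u$. In that case, $\|\hat u-u\|_{C^r}$ is at most a constant times $\eta$. Fix $\eta<a$ so small that this norm is less than $\delta/2$, and that $P(s)\in(-1,1)^n$ and $\sigma(o,w(s))\in O$ for $|s|\leq2\eta$. Then fix the $\lambda_j$ so small that, for the actual $\Phi$, we have $\|\hat u-u\|_{C^r}<\delta$ and $e(s),z(s)\in O$ for $|s|\leq2\eta$. Lemma~\ref{lem:lens} provides $\tilde g$ and $\Gamma$, and $\Gamma(s,1/2)=z(s)$ for $|s|\leq\eta$.

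Choose $j_0$ such that the compact null set $K=\{0\}\cup\bigcup_{j\geq j_0}s_j(C)$ lies in $[0,\eta]$. Let $Z$ be the union of the images of the following curves:
\begin{itemize}
\item $u$ and $\ell_1,\ldots,\ell_n$;
\item for each $s\in K$, the curves $\Gamma(s,\cdot)$ and $\gamma_{z(s),w(s)}$, and the $n-1$ geodesics that occur in \eqref{eq:G} for $\mathbf t=P(s)$.
\end{itemize}
All of them are geodesics of $\tilde g$, since those other than $\Gamma(s,\cdot)$ are geodesics of $g$ that avoid the closed set $A$. The set $Z$ is a finite union of smooth arcs and of images of $K\times[0,1]$ under $C^1$ maps defined on $[0,\eta]\times[0,1]$. So it is compact and its two-dimensional Hausdorff measure is zero. Since $n\geq2$, it has empty interior.

\medskip
\textit{Step 3: the upper bound.} Let $g'$ be as in the statement and let $f:U\to\R$ be midpoint convex for $g'$. The Christoffel symbols of $g'$ and $\tilde g$ agree on $Z$. Hence all the curves listed above are geodesics of $g'$, and $f$ satisfies \eqref{eq:jensen} along each of them. Call a map $p:K\to U$ \textit{controlled} if
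$$\limsup_{j\to\infty}f\big(p(s_j(x))\big)<\infty\qquad\text{for every }x\in C.$$

We claim that $\ell\circ R$ is controlled whenever $\ell$ is one of $u,\ell_1,\ldots,\ell_n$ and $R(s)=\sum_{d=1}^ra_ds^d$ is a real polynomial that maps $K$ into $[-1,1]$. Given $x\in C$, choose a positive integer $N$ such that all the numbers $t_d=a_d(1+x)^d/N$ lie in $[-1,1]$. Then
$$R(s_j(x))=\sum_{d=1}^r\big(N4^{-jd}\big)\,t_d.$$
For large $j$, this is a convex combination of $0,t_1,\ldots,t_r$ with rational weights. By \eqref{eq:jensen}, $f(\ell(R(s_j(x))))$ is then at most the maximum of $f\circ\ell$ over these $r+1$ points, which do not depend on $j$. This proves the claim.

In particular, $u$ and $\ell_1\circ P_1,\ldots,\ell_n\circ P_n$ are controlled. The stepsizes in \eqref{eq:G} are rational, so $f(w(s))\leq\max_if(\ell_i(P_i(s)))$ for $s\in K$. Along $\Gamma(s,\cdot)$ and $\gamma_{z(s),w(s)}$, we also get
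$$2f(z(s))\leq f(q)+f(u(s)),\qquad2f(e(s))\leq f(z(s))+f(w(s)).$$
Therefore $w$, $z$ and $e$ are controlled. By \eqref{eq:output}, Lemma~\ref{lem:cantor} applies to the functions $h_j(t)=f(\ell_{i(j)}(\lambda_jt))$. Since $i(j)$ takes each value infinitely often, there is $c_0>0$ such that $f$ is bounded above on $\ell_1([0,c_0])\cup\cdots\cup\ell_n([0,c_0])$.

Finally, define $G'$ near $0\in\R^n$ as in \eqref{eq:G}, using the geodesics of $g'$. This map is $C^1$ and $dG'_0=dG_0$ is invertible. For small $c_1\leq c_0$, the set $G'((0,c_1)^n)$ is thus open, and $f(G'(\mathbf t))\leq\max_if(\ell_i(t_i))$ shows that $f$ is bounded above on it.
\end{proof}

Together with Lemma~\ref{lem:bd}, this already gives a $C^k$ metric on $\R^n$, $n\geq 2$, which is Euclidean outside an arbitrarily small ball and for which all globally defined midpoint convex functions are continuous.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
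After decreasing $\varepsilon$, we may assume that $g+h$ is positive definite for every symmetric tensor field $h$ with $|h|_k<\varepsilon$. Let $(U_i)_{i\geq1}$ be a basis of nonempty open sets of $M$. Starting from $g_0=g$, we construct $C^k$ metrics $g_i$ and compact sets $Z_i$ with empty interior.

At step $i$, the open set $U_i\setminus(Z_1\cup\cdots\cup Z_{i-1})$ is nonempty, so it contains a closed coordinate ball $D_i$. By mollifying inside $D_i$, we first make $g_{i-1}$ smooth on a nonempty open set $V_i\subseteq D_i$. We then apply Lemma~\ref{lem:local} in $V_i$, which yields $g_i$ and $Z_i\subseteq V_i$. Both changes can be taken arbitrarily $C^k$-small, so we may arrange that $g_i-g_{i-1}$ is supported in $D_i$ and $|g_i-g_{i-1}|_k\leq2^{-i-1}\varepsilon$.

The sequence $(g_i)$ converges locally in $C^k$ to a metric $g_\infty$ with $|g_\infty-g|_k<\varepsilon$. For $l>i$, the tensor $g_l-g_{l-1}$ vanishes near $Z_i$. So $g_\infty$ and $g_i$ have the same $1$-jet at every point of $Z_i$.

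Let $f:\Omega\to\R$ be midpoint convex for $g_\infty$. Each connected component of $\Omega$ contains some $U_i$, and by Lemma~\ref{lem:local}, $f$ is bounded above on a nonempty open subset of $V_i$. Lemma~\ref{lem:bd} completes the proof.
\end{proof}

Although these metrics are dense, a typical $C^k$ metric behaves like a smooth one.

\begin{theorem} \label{thm:generic}
Let $M$ be compact. For all $g$ in a residual subset of the space of $C^k$ metrics, every point of $M$ has a neighborhood that carries a nowhere continuous midpoint convex function.
\end{theorem}

\begin{proof}
As $g$ varies in the $C^2$ topology, the injectivity radius is locally bounded away from zero, and $\Exp$ varies continuously in $C^1$ on compact sets. The space of $C^k$ metrics, which is separable, is thus covered by countably many open sets $\mathcal U$ with the following property: a single neighborhood $\Delta$ of the diagonal suits all $g\in\mathcal U$, and $m$ and $dm$ are continuous on $\mathcal U\times\Delta$. It suffices to work in one such $\mathcal U$.

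Fix a system $S$, integers $N\leq L$ and $l\geq1$, and a compact subset $Q$ of the domain of $E_S$. For $g\in\mathcal U$, let $T_l(g)$ be the set of points $y\in Q$ at which $E_S=0$, the Gram determinant of the components of $dE_S$ (for a fixed metric on $M^L$) is at least $1/l$, and the differential of $(E_S,\pi_N)$ is not surjective. The sets $T_l(g)$ increase with $l$, and their union is the set of critical points of $\pi_N|_{Y_S}$ in $Q$. The conditions that define $T_l(g)$ are closed in $(g,y)$, and $Q$ is compact. So an open set that contains $\pi_N(T_l(g))$ also contains $\pi_N(T_l(g'))$ for all $g'$ near $g$. Given a fixed smooth volume measure on $M^N$, the set of $g\in\mathcal U$ such that $\pi_N(T_l(g))$ has volume less than $1/l$ is therefore open. It is also dense, since by Sard's theorem it contains all smooth metrics of $\mathcal U$.

Intersect these sets over all $S$, $N$, $l$, and all $Q$ in a countable compact exhaustion of the domain of $E_S$. We obtain a residual subset of $\mathcal U$ on which Lemma~\ref{lem:field} applies. Let $g$ belong to it, let $\xi$ be a smooth chart centered at a given point, and let $\kappa>0$ bound the sectional curvature near that point. The Hessian of $|\xi|^2$ is positive definite at the center. Hence, for small $c>0$, the function $\rho=c^2-|\xi|^2$ satisfies the assumptions of Lemma~\ref{lem:jacobi}(b) on $\{|\xi|<c\}$. The resulting midpoint convex function is unbounded on every nonempty open subset of this neighborhood.
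\end{proof}

We do not know which closed smooth manifolds carry a globally defined discontinuous midpoint convex function. By Theorem~\ref{thm:smooth} and Corollary~\ref{cor:sphere}, all nonpositively curved ones do, and round spheres of dimension at least two do not.

\begin{thebibliography}{99}

\bibitem{bd} F.~Bernstein and G.~Doetsch. Zur Theorie der konvexen Funktionen. \textit{Math. Ann.}, 76:514--526, 1915.

\bibitem{bp} V.-E.~Brunel and P.~Pansu. On the continuity of geodesically convex functions on Riemannian manifolds. arXiv:2512.05621, 2025.

\bibitem{fk} A.~Fornasiero and E.~Kaplan. Generic derivations on o-minimal structures. \textit{J. Math. Log.}, 21, 2021. arXiv:1905.07298.

\bibitem{grinberg} E.~L.~Grinberg. On the smoothness hypothesis in Sard's theorem. \textit{Amer. Math. Monthly}, 92:733--734, 1985.

\bibitem{hamel} G.~Hamel. Eine Basis aller Zahlen und die unstetigen L\"osungen der Funktionalgleichung $f(x+y)=f(x)+f(y)$. \textit{Math. Ann.}, 60:459--462, 1905.

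\bibitem{kendall} W.~S.~Kendall. Convexity and the hemisphere. \textit{J. London Math. Soc. (2)}, 43:567--576, 1991.

\bibitem{kt} S.~Koppelberg and J.~Tits. Une propri\'et\'e des produits directs infinis de groupes finis isomorphes. \textit{C. R. Acad. Sci. Paris S\'er. A}, 279:583--585, 1974.

\bibitem{lee} J.~M.~Lee. \textit{Introduction to Riemannian Manifolds}. Springer, second edition, 2018.

\bibitem{mp} Gy.~Maksa and Zs.~P\'ales. Convexity with respect to families of means. \textit{Aequationes Math.}, 89:161--167, 2015. arXiv:1512.07272.

\bibitem{sard} A.~Sard. The measure of the critical values of differentiable maps. \textit{Bull. Amer. Math. Soc.}, 48:883--890, 1942.

\bibitem{whitney} H.~Whitney. A function not constant on a connected set of critical points. \textit{Duke Math. J.}, 1:514--517, 1935.

\bibitem{wilkie} A.~J.~Wilkie. Some local definability theory for holomorphic functions. In \textit{Model Theory with Applications to Algebra and Analysis, Vol.~1}, pages 197--213. Cambridge University Press, 2008.

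\bibitem{zgraja} T.~Zgraja. Continuity of functions which are convex with respect to means. \textit{Publ. Math. Debrecen}, 63:401--411, 2003.

\end{thebibliography}

\end{document}
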